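# ALIASING OF SLOW MODES IN DISCRETELY SAMPLED MARKOV JUMP PROCESSES: BOUNDS OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral estimation of a generator from equally spaced data requires a choice of logarithm for each eigenvalue of the transition matrix. For a matrix with $d\ge3$ states and distinct eigenvalues, Runnenburg's bound allows $O(1+d\log(1/\rho))$ choices for an eigenvalue of modulus $\rho$. We show that this order is attained for every $d\ge 3$ and $0<\rho<1$, by the slowest decaying mode of a single transition matrix. The examples persist under perturbation. In particular, the largest modulus of an eigenvalue on which two generators of the same matrix can disagree is $1-\Theta(1/d)$. The proof constructs a finite jump process with an exact continuous rotation symmetry. In contrast, two random walks on a finite abelian group with the same transition matrix agree on all modes of modulus above $e^{-\pi/\sqrt3}$, and this constant is sharp.

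**Key words.** Markov jump process, generator, embedding problem, aliasing, matrix logarithm

**AMS subject classifications.** 60J27, 62M05, 15B51, 15A16

## 1. Introduction.

A Markov jump process on $d$ states is described by its generator $Q$, but observations at a constant interval $\Delta t$ give access only to $P=\exp(Q\Delta t)$. Fast modes leave little trace in such data. The spectral approach of Crommelin and Vanden-Eijnden [5, 6] therefore concentrates on the eigenvalues $\Lambda$ of $P$ that can be estimated reliably. It converts them to generator eigenvalues $\lambda=\Delta t^{-1}\log\Lambda$ and fits a generator by quadratic programming.

As pointed out in [6, §§2.3–2.4], a reliable estimate of $\Lambda$ does not settle the branch of the logarithm. The principal branch is used there, and a finite search over the other branches is offered as an alternative. Such a search relies on the nonnegativity of jump rates to eliminate wrong branches. This paper asks whether nonnegativity determines at least the slow modes, which are the ones the method is designed to capture.

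Two generators can have the same exponential, as Speakman [15] showed with three states. Further examples and criteria for uniqueness appear in [1, 2, 3, 7, 9, 11, 14]. In the examples known to us, the generators disagree only on strongly damped modes. For instance, the three-state examples in [9, Example 17] and [2, §3.2.2] have $|\Lambda|=e^{-6}$ and $|\Lambda|\le e^{-2\sqrt3\pi}$. Open sets of matrices that require a non-principal branch are constructed in [4], but those matrices have a unique generator, which a search would find.

In the other direction, the eigenvalue bound of Dmitriev, Dynkin and Runnenburg [10, 13] excludes ambiguity when $|\Lambda|>\exp(-\pi\tan(\pi/d))$, a threshold close to $1-\pi^2/d$. Between this threshold and the examples lies almost the whole range of slow modes. The eigenvalue bound is attained by a one-way ring, but that concerns the spectrum of one generator. Ambiguity requires two generators with exactly the same exponential.

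Our main objective is to close this gap up to an absolute constant. First, for every $d\ge3$ and $0<\rho<1$ we construct a transition matrix with distinct eigenvalues whose slowest decaying mode has modulus $\rho$ and lies on of order $1+d\log(1/\rho)$ different branches for different generators. This matches the upper bound. Second, we deduce a minimax bound. Once $\Delta t$ exceeds a constant times $1/d$ of the relaxation time, no amount of equally spaced data reduces the worst-case error in the frequency of the slowest mode by more than a constant factor. Third, we show that the natural simple constructions cannot give such examples. Random walks on finite abelian groups have no ambiguous modes of modulus above $e^{-\pi/\sqrt3}$. For a matrix with distinct eigenvalues, a slow mode can change branch only together with many others.

The paper is organized as follows. Section 2 states the main results and their consequences for inference. Section 3 describes the construction, and section 4 gives the two restrictions on aliasing. We conclude in section 5. Proofs are in the appendices.

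## 2. Aliasing of the slow part of the spectrum.

**2.1. Generators and admissible branches.** A generator on a set $S$ of $d$ states is a real matrix with nonnegative off-diagonal entries and zero row sums. We call $Q$ a *generator of $P$* if $\exp(Q\Delta t)=P$.

Suppose that $P$ has distinct eigenvalues and $P\phi=\Lambda\phi$. Every generator of $P$ commutes with $P$, so it satisfies $Q\phi=\lambda\phi$ with $e^{\lambda\Delta t}=\Lambda$. We call the values $\lambda$ that arise in this way *admissible*. If there are at least two, we call $\Lambda$ *aliased*.

For $d\ge3$, every eigenvalue of a generator satisfies

$$|\operatorname{Im}\lambda|\le\cot(\pi/d)\,|\operatorname{Re}\lambda|, \tag{2.1}$$

see [10, 13] or [9, Theorem 9 and (6)]. Admissible values differ by multiples of $2\pi i/\Delta t$. An eigenvalue of modulus $\rho$ therefore has at most

$$1+\pi^{-1}\cot(\pi/d)\log(1/\rho) \tag{2.2}$$

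admissible values.

EXAMPLE 1. Let $R$ be the cyclic shift on three states, and put $A=(R+R^T-2I)/3$ and $J=(R-R^T)/\sqrt3$. The matrix $\varepsilon A+vJ$ has eigenvalues $0$ and $-\varepsilon\pm iv$. It is a generator exactly when $|v|\le\varepsilon/\sqrt3$. The choices $v=\pm\pi/\Delta t$ give the same transition matrix, but they are available only if $|\Lambda|\le e^{-\sqrt3\pi}\approx0.0043$. This is the classical three-state mechanism [9, 15].

EXAMPLE 2. Brownian motion with drift on a circle has generator $\varepsilon\partial_\theta^2+v\partial_\theta$, with eigenvalues $-\varepsilon k^2+ikv$. Adding $2\pi/\Delta t$ to $v$ leaves the sampled process unchanged, however small $\varepsilon$ is. This familiar effect uses the continuous state space. We will see in section 4.1 that it cannot be reproduced exactly, for small $\varepsilon\Delta t$, by random walks on a finite ring.

**2.2. A finite process with an exact rotation.** Our first result shows that Example 2 nevertheless has a finite counterpart, with $|v|/\varepsilon$ of the largest order that (2.1) permits.

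THEOREM 1. *There are absolute constants $c,C>0$ with the following property. For every $d\ge3$ there exist a positive probability vector $\mu$, real $d\times d$ matrices $A$ and $J$, an integer $K\ge cd$, and vectors $\phi_k$, $|k|\le K$, orthonormal in $\ell^2(\mu)$, with $\phi_0=\mathbf 1$ and $\phi_{-k}=\overline{\phi_k}$, such that:*

*(a) $A$ is self-adjoint and $J$ is skew-adjoint in $\ell^2(\mu)$, and*

$$A\phi_k=-\gamma_k\phi_k,\qquad J\phi_k=ik\phi_k .$$

*Here $\gamma_0=0$, $\gamma_{\pm1}=1$, $|\gamma_k-k^2|\le C|k|^3/d$, and $\gamma_k\ge\max(2,ck^2)$ for $|k|\ge2$.*

*(b) On the orthogonal complement $Z$ of the $\phi_k$, the matrix $J$ vanishes and all eigenvalues of $A$ are at most $-\max(2,cd^2)$.*

*(c) For $\varepsilon>0$ and $|v|\le c\varepsilon d$, the matrix*

$$Q(\varepsilon,v)=\varepsilon A+vJ$$

*is a generator with strictly positive off-diagonal entries and exit rates at most $C\varepsilon d^2$.*

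The construction is described in section 3, and the proof is completed in Appendix C. By (a) and (b), $AJ=JA$ and $e^{2\pi J}=I$. Hence

$$\exp\big(Q(\varepsilon,v)\Delta t\big)=\exp\big(Q(\varepsilon,v')\Delta t\big)\quad\text{if }(v-v')\Delta t\in2\pi\mathbb Z. \tag{2.3}$$

The slowest nonzero eigenvalues of $Q(\varepsilon,v)$ are $-\varepsilon\pm iv$.

For example, $Q(\varepsilon,0)$ is reversible, whereas $Q(\varepsilon,c\varepsilon d)$ completes of order $d$ oscillations per relaxation time. The two processes are indistinguishable at $\Delta t=2\pi/(c\varepsilon d)$, although they are then sampled of order $d$ times per relaxation time.

The size of the rates is also of optimal order. By Gershgorin's theorem, an eigenvalue $-\varepsilon+iv$ requires an exit rate of at least $(\varepsilon^2+v^2)/(2\varepsilon)$, which is of order $\varepsilon d^2$ at $v=c\varepsilon d$.

The ambiguity does not depend on repeated eigenvalues or on exact tuning of the rates. We write $\operatorname{Log}$ for the principal logarithm.

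THEOREM 2. *Let $d\ge3$, $\Delta t>0$ and $0<\rho<1$. With $c$ as in Theorem 1, put*

$$M=\Big\lfloor\frac{c\,d}{4\pi}\log\frac1\rho\Big\rfloor .$$

*There is a $d\times d$ stochastic matrix $P$ with distinct eigenvalues $1,\Lambda_2,\dots,\Lambda_d$ such that $\Lambda_3=\overline{\Lambda_2}$, $|\Lambda_2|=\rho$, and $|\Lambda_j|\le\rho^2$ for $j\ge4$. It has generators $Q_m$, $|m|\le M$, with positive off-diagonal entries, such that $Q_0=\Delta t^{-1}\operatorname{Log}P$ and $Q_m$ has the eigenvalue*

$$\Delta t^{-1}\big(\operatorname{Log}\Lambda_2+2\pi i m\big).$$

*Every stochastic matrix sufficiently close to $P$ also has $2M+1$ such generators, with $\Lambda_2$ replaced by its nearby eigenvalue.*

The proof is in Appendix C. Let $\mathcal N_d(\rho)$ be the largest number of admissible values for an eigenvalue of modulus $\rho$, over all $d\times d$ stochastic matrices with distinct eigenvalues. Let $\rho_d$ be the supremum of the moduli of their aliased eigenvalues. Theorem 2 and (2.2) give the following.

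COROLLARY 1. *For $d\ge3$ and $0<\rho<1$, the ratio of $\mathcal N_d(\rho)$ to $1+d\log(1/\rho)$ lies between two positive absolute constants. Moreover,*

$$\exp\Big(-\frac{4\pi}{cd}\Big)\le\rho_d\le\exp\Big(-\pi\tan\frac\pi d\Big),\qquad\text{so that}\quad 1-\rho_d=\Theta(1/d).$$

**2.3. Consequences for inference.** Let $\mathcal Q(d,\varepsilon)$ be the set of irreducible generators on $d$ states whose nonzero eigenvalues have largest real part $-\varepsilon$. For such a generator, let $\omega(Q)$ be the largest imaginary part of an eigenvalue with real part $-\varepsilon$.

COROLLARY 2. *Let $d\ge3$ and $\varepsilon\Delta t\ge4\pi/(cd)$. For every $N$,*

$$\frac c8\,\varepsilon d\;\le\;\inf_{\hat\omega}\ \sup_{Q\in\mathcal Q(d,\varepsilon)}\mathbb E_Q\,|\hat\omega-\omega(Q)|\;\le\;\frac1\pi\,\varepsilon d ,$$

*where the infimum is over estimators based on stationary observations $X_0,X_{\Delta t},\dots,X_{N\Delta t}$. The upper bound holds already for $\hat\omega=0$.*

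*Proof.* The upper bound follows from (2.1). For the lower bound, apply Theorem 2 with $\rho=e^{-\varepsilon\Delta t}$. Then $M\ge1$, and hence $M\ge cd\varepsilon\Delta t/(8\pi)$. The data have the same law under $Q_0$ and $Q_M$, while $|\omega(Q_M)-\omega(Q_0)|=2\pi M/\Delta t$ for the choice $\operatorname{Im}\Lambda_2>0$ made in Appendix C. One of the two risks is therefore at least $\pi M/\Delta t$. ∎

Theorem 2 also tells us what the procedure of [6] does with data from $Q_m$. Almost surely, the empirical transition matrix $\hat P$ eventually lies in the neighborhood given by the theorem. Then $\Delta t^{-1}\operatorname{Log}\hat P$ is a generator, and the quadratic program returns it with objective value exactly zero. The estimates converge to $Q_0$ whatever the value of $m$. The fit gives no warning, and a search over branches finds at least $2M+1$ exact fits.

This does not contradict [6], where consistency for complex eigenvalues is conditional on the correct branch. It shows that the condition cannot be dropped even for the slowest mode, and that no other estimator using the same data avoids it.

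## 3. Construction of the generators.

**3.1. Reduction to symmetric matrices.** We write $a\lesssim b$ if $a\le C'b$ for an absolute constant $C'$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $\theta\in\mathbb R/2\pi\mathbb Z$, let $|\theta|\in[0,\pi]$ be the distance to $0$, and put

$$W_m(\theta)=m\,(1+m|\theta|)^{-4},\qquad m\ge1 .$$

Theorem 1 follows from the next statement by a diagonal similarity transformation. Here ${}^*$ denotes the conjugate transpose, and matrix norms are Euclidean operator norms.

PROPOSITION 1. *Let $n=2^L$ with $L\ge1$, and let $K=3n-2$. On a set of $24(n-1)$ states there are orthonormal vectors $w_k$, $|k|\le K$, with $w_{-k}=\overline{w_k}$ and $w_0>0$, and a real symmetric matrix $H$ with positive entries, such that:*

*(i) the real antisymmetric matrix $G=\sum_k ik\,w_kw_k^*$ satisfies $|G_{xy}|\lesssim nH_{xy}$ for all $x,y$;*

*(ii) $Hw_k=(1-\delta_k)w_k$, where $\delta_k=\int_{-\pi}^{\pi}(1-\cos k\theta)\,p(\theta)\,d\theta$ for an even probability density $p\asymp W_n$;*

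*(iii) $H$ has norm at most $1/2$ on the orthogonal complement of the $w_k$.*

**3.2. A hierarchy of rings.** We explain the idea here and give the proof in Appendix B. The matrix $G$ plays the role of $\partial_\theta$, and its spectrum must lie exactly in $i\mathbb Z$. On a single ring one can differentiate the frequencies $|k|\le K$ and discard the rest. The sharp cutoff, however, produces long jumps of both signs. Compensating for them with positive rates destroys the slow mode.

We spread the cutoff over many scales instead. Put $n_j=2^{-j}n$ and take the states

$$x=(j,\theta,\sigma),\qquad 0\le j<L,\qquad \theta\in\frac{2\pi}{4n_j}\mathbb Z\Big/2\pi\mathbb Z,\qquad\sigma\in\mathbb Z/3\mathbb Z . \tag{3.1}$$

Level $j$ is a ring with $4n_j$ sites and three internal states per site. There are $12\sum_jn_j=24(n-1)$ states in all. With $\zeta=e^{2\pi i/3}$, the modes have the form

$$w_k(j,\theta,\sigma)=\frac{e^{ik\theta}}{\sqrt{12n_j}}\Big(\alpha_j(k)+\beta_j(k)\,\zeta^{\sigma}+\beta_j(-k)\,\zeta^{-\sigma}\Big). \tag{3.2}$$

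The window $\beta_j$ selects a band of of order $n_j$ frequencies near the cutoff. As $k$ approaches $K$, the mode passes smoothly to smaller and smaller rings. This use of smooth dyadic windows is borrowed from the construction of wavelet frames [8]. The internal states separate positive from negative frequencies, as in Example 1.

The weights $\alpha_j$ make $w_0$ positive and give level $j$ a stationary mass that decreases geometrically in $j$. Long jumps are frequent on the small rings, but the process rarely visits them. The aliased mode itself is plainly visible: level $0$ carries at least $15/16$ of the stationary mass, and there $\phi_1=w_1/w_0$ is a constant multiple of $e^{i\theta}$.

## 4. Two restrictions on aliasing.

**4.1. Random walks on abelian groups.** If $S$ is a finite abelian group, we call $Q$ a *random walk generator* when $q_{xy}$ depends only on $y-x$. The characters of $S$ are then eigenvectors. This class contains the ring that attains (2.1), yet it obeys a bound independent of $d$.

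THEOREM 3. *Let $Q$ and $Q'$ be random walk generators on a finite abelian group, with $e^{Q\Delta t}=e^{Q'\Delta t}=P$. If they have different eigenvalues on a character $\chi$, then the eigenvalue $\Lambda$ of $P$ on $\chi$ satisfies*

$$|\Lambda|\le e^{-\pi/\sqrt3}\approx0.163 .$$

*The constant cannot be lowered.*

The bound is proven in Appendix D, and sharpness follows from Example 3. If $Q$ is a random walk generator and $P$ has distinct eigenvalues, the hypothesis on $Q'$ is automatic, because the characters then diagonalize every generator of $P$.

EXAMPLE 3. On $\mathbb Z/6\mathbb Z$, let $Q$ jump by $+1$ and $Q'$ jump by $-1$, both at rate $r=2\pi/(\sqrt3\,\Delta t)$. Their eigenvalues $r(e^{\pm i\pi k/3}-1)$ differ by $2ir\sin(\pi k/3)\in\{0,\pm2\pi i/\Delta t\}$, so their transition matrices agree. At $k=1$ the eigenvalues differ and $|\Lambda|=e^{-\pi/\sqrt3}$.

**4.2. Changing a few branches.** In Theorem 2 a positive fraction of all eigenvalues change branch together. Changing a bounded number of them cannot alias arbitrarily slow modes, however many states are used.

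THEOREM 4. *Let $P$ have distinct eigenvalues, and let $Q,Q'$ be generators of $P$ that differ on exactly $r\ge1$ of its eigenspaces. Each of the corresponding eigenvalues of $P$ satisfies*

$$|\Lambda|\le1-\frac14\sin^2\frac{\pi}{r+2}\le1-\frac1{(r+2)^2}.$$

The proof is in Appendix D.

## 5. Conclusion.

For a constant sampling interval and a general jump process, nonnegativity of the rates limits the number of admissible branches no better than the sector bound (2.1) does, up to a constant factor. This holds for the slowest mode and on open sets of transition matrices. The decay rate of a slow mode is determined by $P$. In the worst case, determining its frequency needs more information, such as translation invariance or the incommensurate sampling intervals discussed in [6].

Our lower bounds concern the order of growth in $d$. We have not optimized the constant $c$, and our generators allow jumps between all pairs of states. We do not know whether $d(1-\rho_d)$ converges, whether the same order is attained with a bounded number of jumps from each state, or whether the dependence on $r$ in Theorem 4 is optimal.

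## Appendix A. Kernel estimates.

For a finitely supported sequence $f$ on $\mathbb Z$, put $f^\vee(\theta)=\sum_kf(k)e^{ik\theta}$. Convolution on the circle is taken with respect to $d\theta/2\pi$, so that $(f_1f_2)^\vee=f_1^\vee*f_2^\vee$.

LEMMA 1. *Let $1\le m\le m'$.*

*(i) $(m/m')\,W_{m'}\le W_m\le(m'/m)^3\,W_{m'}$.*

*(ii) $W_m*W_{m'}\asymp W_m$.*

*(iii) If $f\in C_c^\infty(\mathbb R)$ and $k_0\in\mathbb Z$, the sequences $f_\pm(k)=f((\pm k-k_0)/m)$ satisfy $|f_\pm^\vee|\le C_fW_m$, where $C_f$ depends only on $f$.*

*(iv) There is a continuous, real, even function $g$, vanishing outside $(-1,1)$, with $g(0)=1$ and $|g|\le1$, such that $g(\cdot/m)^\vee\asymp W_m$ for all $m\ge1$.*

*Proof.* (i) This follows from $1\le(1+m'|\theta|)/(1+m|\theta|)\le m'/m$.

(ii) For $|u|\le1/m'$ we have $W_{m'}(u)\ge m'/16$ and $W_m(\theta-u)\ge W_m(\theta)/16$. This gives the lower bound.

For the upper bound, note that both kernels have integral at most $2/3$. If $|\theta|\le1/m$, use $W_m\le m\le16W_m(\theta)$. Otherwise, for each $u$ at least one of $|u|$ and $|\theta-u|$ is at least $|\theta|/2$. The corresponding factor in $W_m(\theta-u)W_{m'}(u)$ is at most $16m^{-3}|\theta|^{-4}\le256W_m(\theta)$. Integrating the other factor gives the bound.

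(iii) Put $h_f(t)=\int f(\xi)e^{i\xi t}d\xi$, so that $|h_f(t)|\le C_f'(1+|t|)^{-4}$. Poisson summation gives

$$\sum_kf(k/m)e^{ik\theta}=m\sum_{\ell\in\mathbb Z}h_f\big(m(\theta+2\pi\ell)\big). \tag{A.1}$$

For real $\theta\in[-\pi,\pi]$, the term $\ell=0$ of $m\sum_\ell(1+m|\theta+2\pi\ell|)^{-4}$, with the ordinary absolute value, is $W_m(\theta)$. The other terms sum to $O(m^{-3})\lesssim W_m(\theta)$. An integer shift of the sequence does not change the modulus of its transform, and a reflection replaces $\theta$ by $-\theta$.

(iv) Let $h(t)=\int_{t-1}^{t+1}s^{-4}\sin^4(s/4)\,ds$. This function is even and satisfies $h(t)\asymp(1+|t|)^{-4}$. The Fourier transform of $s^{-1}\sin(s/4)$ is supported in $[-1/4,1/4]$, so that of $h$ is continuous and supported in $[-1,1]$. Take $g(\xi)=\int h(t)e^{-i\xi t}dt\big/\int h$. Then $h_g$ is a positive multiple of $h$, and (A.1) gives both bounds. ∎

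We will use (ii) as a product rule. If $|f_1^\vee|\lesssim W_m$ and $|f_2^\vee|\lesssim W_{m'}$, then $|(f_1f_2)^\vee|\lesssim W_{\min(m,m')}$. If $f_1^\vee\asymp W_m$ and $f_2^\vee\asymp W_{m'}$, then $(f_1f_2)^\vee\asymp W_{\min(m,m')}$.

## Appendix B. Proof of Proposition 1.

We use the states (3.1). Level indices run from $0$ to $L-1$ unless stated otherwise. Fix a smooth function $\psi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$.

*Step 1: the weights $\alpha_j$.* Let $g_j(k)=g(k/n_j)$. For a number $0<\eta\le1/4$ to be chosen, put

$$u_0(k)=\cos\psi(|k|/n-1),\qquad u_j=\eta^jg_j\ \ (j\ge1),\qquad F=\sum_{j\ge1}u_j^2 .$$

Then $0\le F\le1/15$. By Lemma 1 there are absolute constants $C_1,C_2$, independent of $\eta$, with

$$0\le F^\vee\le C_1\sum_{j\ge1}(8\eta^2)^j\,W_n\le16C_1\eta^2W_n,\qquad W_n*W_n\le C_2W_n . \tag{B.1}$$

Fix $\eta$ so that $16C_1C_2\eta^2\le1/2$. From now on $\eta$ is an absolute constant.

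By (B.1), $0\le(F^r)^\vee\le C_2^{-1}2^{-r}W_n$ for every $r\ge1$. Put $a=(1+F)^{-1/2}$. The coefficients of its binomial series have modulus at most one, so $|(a-1)^\vee|\lesssim W_n$. Define $\alpha_j=au_j$. Writing $\alpha_j=u_j+(a-1)u_j$, we obtain

$$|\alpha_j^\vee|\lesssim\eta^jW_{n_j},\qquad\sum_j\alpha_j^2=u_0^2 . \tag{B.2}$$

The identity holds because $u_0=1$ wherever $F\ne0$. The sequence $\alpha_0$ is supported in $|k|<2n$, and for $j\ge1$ the sequence $\alpha_j$ is supported in $|k|<n_j$.

*Step 2: the windows $\beta_j$.* For $0\le j\le L$ put $k_j=3n-2n_j$. Then $k_0=n$, $k_1=2n$, $k_{j+1}=k_j+n_j$ and $k_L=K$. For $j<L$ define

$$\beta_j(k)=\beta\Big(\frac{k-k_j}{n_j}\Big),\qquad\beta(\xi)=\sin\psi(\xi)\,\cos\psi(2\xi-2).$$

The sequence $\beta_j$ is supported in $k_j<k<k_j+3n_j/2$. By Lemma 1(iii),

$$|\beta_j^\vee|\lesssim W_{n_j}. \tag{B.3}$$

Let $s_j(k)=\sin^2\psi((k-k_j)/n_j)$ for $0\le j\le L$. Since $s_j=1$ wherever $s_{j+1}\ne0$, we have $\beta_j^2=s_j(1-s_{j+1})=s_j-s_{j+1}$. Also $u_0^2=1-s_0$ for $k\ge0$. Finally $n_L=1$, so on the integers $s_L$ is the indicator of $k>K$. The sum telescopes, and for all $k\in\mathbb Z$,

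$$\sum_j\big(\alpha_j(k)^2+\beta_j(k)^2+\beta_j(-k)^2\big)=\mathbf 1(|k|\le K). \tag{B.4}$$

*Step 3: the modes.* Define $w_k$ by (3.2). Clearly $w_{-k}=\overline{w_k}$, and $w_0(j,\theta,\sigma)=a(0)\eta^j/\sqrt{12n_j}>0$.

In the inner product $w_{k'}^*w_k$, the sum over $\sigma$ removes the cross terms among $1,\zeta^\sigma,\zeta^{-\sigma}$. The sum over $\theta$ on level $j$ vanishes unless $4n_j$ divides $k-k'$. The supports of $\alpha_j$ and $\beta_j$ each have diameter less than $4n_j$. Hence $w_{k'}^*w_k=0$ for $k\ne k'$, and (B.4) gives $w_k^*w_k=1$.

Let $\Pi=\sum_kw_kw_k^*$. This is a real orthogonal projection, and $G$ is real and antisymmetric.

For $x=(j,\theta,\sigma)$ and $y=(l,\theta',\sigma')$, write

$$[f]_{xy}=\frac{f^\vee(\theta-\theta')}{12\sqrt{n_jn_l}},\qquad E_{xy}=\frac{W_{\min(n_j,n_l)}(\theta-\theta')}{12\sqrt{n_jn_l}} .$$

*Step 4: the entries of $G$.* By (3.2), $G_{xy}$ is a sum of nine terms $[k\,f_1f_2]_{xy}$ with coefficients of modulus one. Here $f_1$ is one of $\alpha_j,\beta_j,\beta_j(-\,\cdot)$, and $f_2$ is one of $\alpha_l,\beta_l,\beta_l(-\,\cdot)$.

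On $|k|\le3n$ we can write $k=n\,f_0(k/n)$ for a fixed $f_0\in C_c^\infty(\mathbb R)$. By the supports found in Steps 1 and 2, every product $f_1f_2$ other than $\alpha_j\alpha_l$ vanishes when $|j-l|\ge2$. The product rule, (B.2) and (B.3) give

$$|G_{xy}|\lesssim n\big(\eta^{j+l}+\mathbf 1(|j-l|\le1)\big)E_{xy}. \tag{B.5}$$

We next construct a nonnegative matrix to dominate each of the two terms.

*Step 5: the first term.* Let $t=g_0(1+F)$ and $T=\sum_kt(k)w_kw_k^*$. The sequence $t$ is supported in $|k|<n$, where $u_0=1$ and all $\beta_j(\pm k)$ vanish. Therefore

$$T_{xy}=[t\,\alpha_j\alpha_l]_{xy}=[g_0u_ju_l]_{xy}\asymp\eta^{j+l}E_{xy}. \tag{B.6}$$

For the last relation, drop any factor $u_0$ and use Lemma 1(iv) with the two-sided product rule.

*Step 6: the second term.* For $|k|<n_j$, let $e_{j,k}$ be the vector equal to $e^{ik\theta}/\sqrt{12n_j}$ on level $j$ and zero elsewhere. These vectors are orthonormal. Put

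$$B=\sum_{|j-l|\le1}\ \sum_{|k|<\min(n_j,n_l)}g_{\max(j,l)}(k)\,e_{j,k}e_{l,k}^* .$$

This matrix is real and symmetric. For each $k$ it acts on the $e_{j,k}$ as a tridiagonal matrix with entries of modulus at most one. Together with Lemma 1(iv), this gives

$$\|B\|\le3,\qquad B_{xy}\asymp\mathbf 1(|j-l|\le1)\,E_{xy}. \tag{B.7}$$

The matrix $B$ need not commute with $G$, so we replace it by $\tilde B=(I-\Pi)B(I-\Pi)$. We claim that

$$|\tilde B_{xy}-B_{xy}|\lesssim\eta^{j+l}E_{xy}. \tag{B.8}$$

If $|k|<n_j$ and $\alpha_j(k')\ne0$, then $|k-k'|<3n_j$. The computation of Step 3 therefore gives $\Pi e_{j,k}=\alpha_j(k)w_k$. Only frequencies $|k|<n$ occur in $B$, so

$$(\Pi B)_{xy}=\sum_{l':\,|l'-l|\le1}\big[\alpha_j\,\alpha_{l'}\,g_{\max(l,l')}\big]_{xy}.$$

There are at most three terms. Each is $O(\eta^{j+l}E_{xy})$ by (B.2), the product rule and Lemma 1(i). The same bound holds for $B\Pi=(\Pi B)^T$.

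Finally, $\Pi B\Pi=\sum_kb(k)w_kw_k^*$, where

$$b=\sum_{|j'-l'|\le1}g_{\max(j',l')}\,\alpha_{j'}\alpha_{l'},\qquad|b^\vee|\lesssim\sum_{j'}\eta^{2j'}W_{n_{j'}}\le\sum_{j'}(8\eta^2)^{j'}W_n\le2W_n .$$

The sequence $b$ is supported in $|k|<n$. Hence $(\Pi B\Pi)_{xy}=[b\,\alpha_j\alpha_l]_{xy}=O(\eta^{j+l}E_{xy})$, which proves (B.8).

*Step 7: the matrix $H$.* By (B.6) and (B.8), there is an absolute constant $\kappa\ge6$ with $|\tilde B_{xy}-B_{xy}|\le(\kappa-1)T_{xy}$ for all $x,y$. Note that $1\le t(0)\le2$, and define

$$H=\frac{\kappa T+\tilde B}{\kappa\,t(0)} .$$

Then $H_{xy}\ge(T_{xy}+B_{xy})/(2\kappa)>0$. With (B.5)–(B.7), this proves (i).

On the orthogonal complement of the $w_k$ we have $T=0$, so there $\|H\|\le3/\kappa\le1/2$. This proves (iii).

Since $\tilde Bw_k=0$, we have $Hw_k=(t(k)/t(0))\,w_k$. By Lemma 1 and (B.1),

$$t^\vee=g_0^\vee+g_0^\vee*F^\vee\asymp W_n .$$

Thus $p=t^\vee/(2\pi t(0))$ is an even probability density with $p\asymp W_n$, and $t(k)/t(0)=\int\cos(k\theta)\,p(\theta)\,d\theta$. This proves (ii). ∎

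## Appendix C. Proofs of Theorems 1 and 2.

*Proof of Theorem 1.* We first estimate the numbers $\delta_k$ of Proposition 1. Put $s^2=\int_{-\pi}^\pi\theta^2p(\theta)\,d\theta$. Then $s^2\asymp n^{-2}$ and $\delta_k\le s^2k^2/2$. For $|k|\le3n$ and $|\theta|\le1/n$ we have $1-\cos k\theta\ge2k^2\theta^2/\pi^2$ and $p(\theta)\gtrsim n$. Hence

$$\delta_k\asymp k^2/n^2,\qquad|k|\le K .$$

Moreover, $|1-\cos u-u^2/2|\le\min(u^2,u^4)$ and $p(\theta)\lesssim n^{-3}\theta^{-4}$, so

$$\Big|\delta_k-\frac{s^2k^2}2\Big|\lesssim n^{-3}\int_{\mathbb R}\min(k^2\theta^2,k^4\theta^4)\,\theta^{-4}\,d\theta=\frac{4|k|^3}{n^3}.$$

Thus $\gamma_k=\delta_k/\delta_1$ satisfies $\gamma_k\gtrsim k^2$ and $|\gamma_k-k^2|\lesssim|k|^3/n$. The first bound gives $\gamma_k\ge2$ when $|k|$ exceeds an absolute constant. The second gives $\gamma_k\ge2$ for the remaining $|k|\ge2$, once $n\ge n_*$ for an absolute power of two $n_*\ge2$. We also take $n_*$ large enough that $\delta_1\le1/4$ for $n\ge n_*$.

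Suppose that $d\ge24n_*$, and let $n$ be the largest power of two with $24(n-1)\le d$. Then $n\ge n_*$ and $n\asymp d$. To reach exactly $d$ states, replace each state $x$ by $r_x\ge1$ copies, with $\sum_xr_x=d$. Let $V_{x'x}=r_x^{-1/2}$ if $x'$ is a copy of $x$, and $V_{x'x}=0$ otherwise. Then $V^TV=I$. Replacing $H,G,w_k$ by $VHV^T,VGV^T,Vw_k$ preserves the conclusions of Proposition 1. Indeed, the entries of $H$ and $G$ are divided by the same positive numbers, and both matrices vanish on the new directions.

Now let $D=\operatorname{diag}(w_0)$, and apply the usual ground state transformation:

$$\mu_x=w_0(x)^2,\qquad\phi_k=D^{-1}w_k,\qquad A=\delta_1^{-1}D^{-1}(H-I)D,\qquad J=D^{-1}GD .$$

The map $D$ is an isometry from $\ell^2(\mu)$ to Euclidean space, which gives (a). On $Z$ we have $J=0$, and the eigenvalues of $A$ are at most $-1/(2\delta_1)$. This gives (b).

Both $A$ and $J$ annihilate $\phi_0=\mathbf 1$. For $x\ne y$,

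$$Q(\varepsilon,v)_{xy}=\frac{w_0(y)}{w_0(x)}\Big(\frac\varepsilon{\delta_1}H_{xy}+vG_{xy}\Big).$$

Since $\delta_1^{-1}\asymp d^2$ and $|G_{xy}|\lesssim dH_{xy}$, this is positive for $|v|\le c\varepsilon d$ if $c$ is small enough. The exit rates are $\varepsilon(1-H_{xx})/\delta_1\lesssim\varepsilon d^2$. This gives (c).

For the finitely many $d$ with $3\le d<24n_*$, start instead from three states, with

$$K=1,\qquad w_k(\sigma)=\zeta^{k\sigma}/\sqrt3,\qquad H=(I+w_0w_0^T)/2,\qquad G=\sum_{|k|\le1}ik\,w_kw_k^* .$$

Here $\delta_{\pm1}=1/2$. Copy states and transform as above. Then $A=-2I$ on $Z$, and (a)–(c) hold after decreasing $c$ and increasing $C$. ∎

*Proof of Theorem 2.* Put $\varepsilon=\Delta t^{-1}\log(1/\rho)$. Choose $v_0$ with

$$0<v_0<\min\Big(\frac{c\varepsilon d}2,\frac\pi{K\Delta t}\Big),$$

and let $v_m=v_0+2\pi m/\Delta t$. Then $|v_m|\le c\varepsilon d$ for $|m|\le M$.

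The space $Z$ is closed under complex conjugation, so it has a real orthonormal basis of eigenvectors of $A$. Let $Y$ be a real matrix that vanishes on all $\phi_k$ and is diagonal in this basis, with nonpositive diagonal entries. Choose these entries so that $\varepsilon A+Y$ has distinct eigenvalues on $Z$, and so small that the matrices

$$Q_m=Q(\varepsilon,v_m)+Y,\qquad|m|\le M,$$

still have positive off-diagonal entries. Since $Y\mathbf 1=0$, they are generators. The matrix $Y$ commutes with $A$ and $J$, so by (2.3) the matrix $P=\exp(Q_m\Delta t)$ does not depend on $m$.

On $\phi_k$, the matrix $P$ has the eigenvalue $\rho^{\gamma_k}e^{ikv_0\Delta t}$. These numbers have distinct arguments in $(-\pi,\pi)$, and the only real one is $1$. On $Z$ the eigenvalues are distinct and lie in $(0,\rho^2]$. This proves the claims about $P$, with $\Lambda_2=\rho e^{iv_0\Delta t}$.

Let $P'$ be a stochastic matrix close to $P$. Its eigenvalues are simple and avoid $(-\infty,0]$. Let $E_k'$ be its spectral projection for the eigenvalue near $\rho^{\gamma_k}e^{ikv_0\Delta t}$, and put

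$$Q_m'=\Delta t^{-1}\Big(\operatorname{Log}P'+2\pi i\,m\sum_{|k|\le K}kE_k'\Big).$$

This matrix is real because $E_{-k}'=\overline{E_k'}$. It annihilates $\mathbf 1$ and satisfies $\exp(Q_m'\Delta t)=P'$. As $P'\to P$ it converges to $Q_m$, so its off-diagonal entries are positive when $P'$ is close enough to $P$. ∎

## Appendix D. Proofs of Theorems 3 and 4.

By rescaling time, we take $\Delta t=1$.

*Proof of Theorem 3.* Let $\nu(x)$ and $\nu'(x)$ be the rates of a jump by $x\ne0$ under $Q$ and $Q'$. On the character $\chi^k$, the generator $Q$ has the eigenvalue

$$\lambda(k)=\sum_{x\ne0}\nu(x)\big(\chi(x)^k-1\big),$$

and $\lambda'(k)$ is defined in the same way. The sequence $m(k)=(\lambda'(k)-\lambda(k))/(2\pi i)$ is integer-valued, odd and periodic.

Put $\varepsilon=\log(1/|\Lambda|)=-\operatorname{Re}\lambda(1)=-\operatorname{Re}\lambda'(1)$, and suppose that $\varepsilon<\pi/\sqrt3$. We must show that $m(1)=0$.

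The second difference $f(k)=m(k+1)-2m(k)+m(k-1)$ is odd and integer-valued. It has the form $f(k)=\sum_xc_x\chi(x)^k$, where

$$\sum_x|c_x|=\frac1\pi\sum_x|\nu'(x)-\nu(x)|\,\big(1-\operatorname{Re}\chi(x)\big)\le\frac{2\varepsilon}\pi<\frac2{\sqrt3}. \tag{D.1}$$

In particular, $f$ takes values in $\{0,\pm1\}$. We claim that

$$f(a+b-h)=f(a)f(b)f(h)\quad\text{whenever }f(a),f(b),f(h)\ne0. \tag{D.2}$$

The argument is the standard $2\times2$ test for idempotent multipliers, in which $2/\sqrt3$ is the Schur multiplier norm of a triangular pattern [12]. Consider

$$\frac13\begin{pmatrix}2f(h)&\sqrt2f(b)\\\sqrt2f(a)&f(a+b-h)\end{pmatrix}=\sum_xc_x\chi(x)^h\begin{pmatrix}\sqrt{2/3}\\\sqrt{1/3}\,\chi(x)^{a-h}\end{pmatrix}\begin{pmatrix}\sqrt{2/3}&\sqrt{1/3}\,\chi(x)^{b-h}\end{pmatrix}.$$

The vectors on the right are unit vectors. By (D.1), the trace norm of this matrix is less than $2/\sqrt3$. The squared trace norm of a $2\times2$ matrix is its squared Frobenius norm plus twice the modulus of its determinant. With $\tau=f(a)f(b)f(h)f(a+b-h)$, it equals

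$$\frac{8+\tau^2+4|\tau-1|}9 .$$

This is $4/3$ for $\tau=0$ and $17/9$ for $\tau=-1$. Hence $\tau=1$, which proves (D.2).

Suppose that $f$ is not identically zero, and let $q$ be the least positive integer with $f(q)\ne0$. Apply (D.2) with $a=k$, $b=\pm q$ and $h=\mp q$. It gives $f(k\pm2q)=-f(k)$ whenever $f(k)\ne0$. Since $f$ vanishes on $(-q,q)$, its support is exactly $q+2q\mathbb Z$, and its signs alternate there.

The increments $m(k+1)-m(k)$ therefore have period $4q$. They equal $m(1)$ for $-q\le k<q$ and $m(1)+f(q)$ for $q\le k<3q$. Their mean is $m(1)\pm\frac12$, which is nonzero because $m(1)$ is an integer. This contradicts the periodicity of $m$.

So $f$ vanishes identically. Then $m(k)=k\,m(1)$, and periodicity gives $m(1)=0$. ∎

*Proof of Theorem 4.* Let $E_1,\dots,E_r$ be the spectral projections of $P$ on which the generators differ, with eigenvalues $\Lambda^{(1)},\dots,\Lambda^{(r)}$. Then $Q'-Q=2\pi i\sum_jm_jE_j$ with nonzero integers $m_j$. For $0\le s\le1$, the matrix

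$$P_s=\exp\big((1-s)Q+sQ'\big)=P+\sum_{j=1}^r\big(e^{2\pi im_js}-1\big)\Lambda^{(j)}E_j \tag{D.3}$$

is stochastic.

Fix one of these eigenvalues $\Lambda$, with integer $m$ and eigenvector $\phi$. Normalize $\phi$ so that $\max_y|\phi_y|=\phi_x=1$ for some state $x$. Put $R=r+2$. For $0\le l<R$, let $p_l$ be row $x$ of $P_s$ at $s=l/(|m|R)$. By (D.3), these $R$ probability vectors lie in a space of dimension at most $r+1$, so they are linearly dependent.

Since $P_s\phi=\Lambda e^{2\pi ims}\phi$, we have $\sum_yp_l(y)\phi_y=|\Lambda|z_l$, where the $z_l$ are the vertices of a regular $R$-gon on the unit circle. Consequently,

$$\sum_yp_l(y)\,|\phi_y-z_l|^2\le2(1-|\Lambda|).$$

The sets $S_l=\{y:|\phi_y-z_l|<\sin(\pi/R)\}$ are disjoint. If $1-|\Lambda|<\frac14\sin^2(\pi/R)$, Markov's inequality gives $p_l(S_l)>1/2$ for every $l$. The matrix $(p_l(S_{l'}))_{l,l'}$ is then strictly diagonally dominant and hence invertible. This contradicts the linear dependence of the $p_l$, and proves the first inequality of the theorem. The second follows from $\sin(\pi/R)\ge2/R$. ∎
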